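\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\de}{\mathrm{d}}
\newcommand{\T}{\mathrm{\scriptscriptstyle T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hp}{\widehat{\psi}}

\begin{document}
\title{\textbf{Doubly robust and rate-optimal estimation of continuous-time structural failure time models without a censoring model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structural failure time models describe how a time-varying treatment speeds up or slows down the approach to failure. The doubly robust estimator of Yang, Pieper and Cools tolerates misspecification of the treatment model or of the failure time model, but it needs censoring to be ignorable, to be correctly modeled, and to satisfy positivity over the whole support of the failure time. We show that, under boundedness conditions, all three requirements can be removed by using only a short window of follow-up after each treatment decision. The resulting estimator is consistent if either the treatment hazard or the failure hazard is estimated consistently, even when dropout depends on the unobserved failure time. If censoring is ignorable and the fitted treatment, censoring and failure time models have errors $\delta_V$, $\delta_C$ and $\delta_T$, its error is of order $n^{-1/2}+\delta_V\delta_T+(\delta_C\delta_T/n)^{1/3}$. This improves on the product bound of augmented weighting, and we prove a matching minimax lower bound, as well as one for non-ignorable censoring. In particular, a correct treatment model alone yields the rate $n^{-1/3}$ and no better, and a correct censoring model alone does not permit uniformly consistent estimation. We also give a data-driven window and sandwich confidence regions.
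\end{abstract}

\section{Introduction}

Patients who stop a long-term medication usually differ from those who continue it, and the medication itself may have produced some of the differences. Structural failure time models (Robins and Tsiatis, 1991; Robins, 1992, 1998) address this time-varying confounding by treating therapy as a change in the speed at which a baseline failure time is used up. Lok (2008, 2017) justified g-estimation of these models in continuous time without rank preservation. Yang et al.\ (2020) then obtained an estimating function that is unbiased when either a treatment model or a failure time model is correct.

Censoring limits this protection. Artificial censoring is designed for a known end of follow-up and is numerically troublesome (Joffe et al., 2012). Yang et al.\ (2020) instead weight the observed failures by the inverse probability of remaining uncensored. They assume that censoring is ignorable, that its hazard is correctly modeled, and that every subject's chance of being followed until failure is bounded away from zero. The last condition fails whenever some subjects outlive the study. The extension to intermittent treatment by Wang et al.\ (2024) keeps all three conditions. Yang et al.\ (2020) asked whether an estimator can be consistent in the union of the treatment, censoring and failure time models.

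The established remedy is augmentation (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007). The augmented g-estimator of Mertens and Vansteelandt (2018) withstands a wrong censoring model provided that a model involving the failure time is right. Bu et al.\ (2026) use augmentation for accelerated failure time models with a point exposure, and Ying (2023) studies the product remainders that arise in continuous time. Structural cumulative survival time models (Seaman et al., 2020; Li et al., 2026) avoid artificial censoring, but they too assume conditionally independent censoring. For mean models with an end-of-study outcome, Yang (2018) states a double robustness property that does not involve the censoring model. For structural failure time models under dependent dropout, we know of no estimator that is consistent when the treatment model alone is correct, and of no result on the accuracy possible in that case.

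In this article we construct such an estimator and determine the best possible accuracy. In continuous time, $\psi^*$ can be learned from failures that occur within a short time $b$ of a treatment decision. Only a fraction $O(b)$ of subjects drop out in that time, whatever their reasons. Any error about censoring is therefore multiplied by $b$, at the cost of a variance of order $(nb)^{-1}$. Under ignorable censoring, the usual error bound $n^{-1/2}+\delta_V\delta_T+\delta_C\delta_T$ becomes
\begin{equation}
n^{-1/2}+\delta_V\delta_T+(\delta_C\delta_T/n)^{1/3},\label{eq:intro}
\end{equation}
whose last term vanishes even if the censoring and failure time models are both wrong. We show that (\ref{eq:intro}) cannot be improved. This answers the question of Yang et al.\ (2020) for uniform consistency: it is achievable in the union of the treatment and failure time models, and the censoring model cannot be added to that union.

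Several ingredients are borrowed. Learning an effect from behavior just after a change of regime is the idea of regression discontinuity (Hahn et al., 2001) and is related to the timing-of-events approach (Abbring and van den Berg, 2003). Our lower bounds use the structure-agnostic formulation of Balakrishnan et al.\ (2023) and Jin and Syrgkanis (2024), with a mixture argument in the spirit of Robins and Ritov (1997). The window is selected by the method of Lepski (1990).

\section{Notation, models, and assumptions}

\subsection{Notation}

We work in the setting of Yang et al.\ (2020), with $n$ independent and identically distributed subjects. Each starts on treatment and stops it permanently at a time $D\leq\infty$, so the treatment process is $A_t=I(t<D)$. Let $L_t$ be a cadlag covariate process, $T$ the failure time and $C$ the censoring time. We observe $X=\min(T,C)$, $\Delta=I(T\leq C)$, and the treatment and covariate history until $X$. With $V=\min(D,X)$, define
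\[
N_V(t)=I(D\leq t,D<X),\quad N_C(t)=I(X\leq t,\Delta=0),\quad Y_V(t)=I(V\geq t),\quad Y(t)=I(X\geq t).
\]
Let $\F_t$ be the observed filtration and $P_n$ the empirical measure. Fix $0<\tau<\tau_1$ and put $r_0=\tau_1-\tau$. We use treatment decisions until $\tau$ and follow-up until $\tau_1$. Censoring after $\tau_1$ is unrestricted; for example, the study may end there.

\subsection{Structural failure time model}

For a known function $g$, let $Z_t=\{1,g(L_{t-})^{\T}\}^{\T}\in\mathbb{R}^p$ and
\[
B_{u,s}(\psi)=\int_u^s\exp(\psi^{\T}Z_tA_t)\,\de t.
\]
The model states that, given the history at any time, the failure time $U$ under no treatment has the same distribution as
\begin{equation}
U(\psi^*)=B_{0,T}(\psi^*).\label{eq:model}
\end{equation}
Thus $B_{u,s}(\psi^*)$ is the baseline lifetime spent between $u$ and $s$, and $R_t=U(\psi^*)-B_{0,t}(\psi^*)$ is what remains at $t\leq X$. On $\{X>t\}$, let $q_t(r)$ be the conditional density of $R_t$ given $\F_t$. When it exists, $\alpha_t=q_t(0+)$ is the failure hazard on the untreated time scale. By a failure time model we mean a model for $q_t$.

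\subsection{No unmeasured confounding and bounded censoring}

Let $\G_t$ be generated by $\F_t$ and $U(\psi^*)$. Both filtrations are taken to be right-continuous and complete.

\begin{assumption}[No unmeasured confounding]\label{a:nuc}
On $[0,\tau_1]$, $N_V$ has $\G$-intensity $Y_V(t)\lambda_V(t)$, where $\lambda_V$ is $\F$-predictable.
\end{assumption}

This is the martingale condition of Yang et al.\ (2020) for subjects still under observation. It follows from their condition if the hazard of censoring at $t$, given the full data, depends only on the history until $t$ and on $U(\psi^*)$. Indeed, given these variables, censoring until $t$ is then independent of the full data.

\begin{assumption}[Bounded censoring hazard]\label{a:cens}
On $[0,\tau_1]$, $N_C$ has a $\G$-intensity $Y(t)\lambda_C^U(t)$ with $\lambda_C^U\leq K$, for a constant $K$.
\end{assumption}

Assumption \ref{a:cens} allows dropout to depend on the unobserved $U(\psi^*)$. Let $Y\lambda_C$ be the $\F$-intensity of $N_C$, and let $\eta\leq K$ be the essential supremum of $Y|\lambda_C^U-\lambda_C|$ on $[0,\tau_1]$. Ignorable censoring has $\eta=0$.

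\section{Semiparametric estimation}\label{sec:est}

Let $\hl_V(t)$, $\hl_C(t)$ and $\hq_t(r)$ be $\F$-predictable working versions of $\lambda_V(t)$, $\lambda_C(t)$ and $q_t(r)$. We regard them as fixed functions of a subject's history. If they are fitted on an independent sample, by any method, all statements hold conditionally on that sample. They need not be compatible with one another, and $\hq_t$ need not integrate to one. Write $\de\hM_V=\de N_V-Y_V\hl_V\de t$ and $\de\hM_C=\de N_C-Y\hl_C\de t$.

\begin{assumption}[Regularity]\label{a:reg}
The parameter $\psi^*$ lies in a known compact convex set $\Psi$, and the following hold for $t\leq\tau_1$ and $0<r\leq r_0$:
\begin{enumerate}
\item[(i)] $|Z_t|\leq K$, and $\lambda_V(t)$, $\hl_V(t)$, $\hl_C(t)$ and $\hq_t(r)$ lie in $[0,K]$;
\item[(ii)] a jointly measurable version of $q_t(r)$ exists, with $K^{-1}\leq q_t(r)\leq K$;
\item[(iii)] the eigenvalues of $E\int_0^\tau Y_V(u)\lambda(u)Z_uZ_u^{\T}\de u$ are at least $K^{-1}$, for $\lambda=\lambda_V$ and $\lambda=\hl_V$;
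\item[(iv)] $E\int_0^\tau|Z_{u+r}-Z_u|I(V>u+r)\,\de u\leq\omega(r)$, where $\omega$ is nondecreasing and $\omega(0+)=0$.
\end{enumerate}
\end{assumption}

Condition (iv) holds automatically for any single distribution and serves only to make constants uniform. No smoothness of the hazards or of $q_t$ is assumed. Throughout, constants and the symbols $\lesssim$ and $\gtrsim$ depend only on $(p,K,\Psi,\tau,\tau_1,\omega)$. With $\kappa=\exp(K\sup_{\Psi}|\psi|)$,
\begin{equation}
\kappa^{-1}(s-u)\leq B_{u,s}(\psi)\leq\kappa(s-u)\qquad(u\leq s\leq\tau_1,\ \psi\in\Psi).\label{eq:clock}
\end{equation}

The full-data estimating functions in Theorem 1 of Yang et al.\ (2020) integrate a centered function of $U(\psi^*)$ and the history against the treatment martingale. Their choice is linear in $U(\psi^*)$, so it cannot be evaluated until the subject fails. We choose $Z_uk_b(R_u)$, where
\[
k_b(r)=4b^{-1}(1-r/b)_+^3\qquad(r\geq0).
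\]
By (\ref{eq:clock}), its value is known by time $u+\kappa b$. We apply augmented censoring weights within this window only. For $u\leq s\leq X$, put
\[
W_{u,s}=\exp\Big\{\int_u^s\hl_C(t)\,\de t\Big\},\qquad \hm_{u,s}(\psi)=\int_0^b k_b\{B_{u,s}(\psi)+r\}\,\hq_s(r)\,\de r,
\]
and define
\begin{align}
Q_u(\psi)&=\Delta W_{u,X}k_b\{B_{u,X}(\psi)\}+\int_{(u,X]}W_{u,s}\hm_{u,s}(\psi)\,\de\hM_C(s),\label{eq:Q}\\
G_b(\psi)&=\int_0^\tau Z_u\{Q_u(\psi)-\hm_{u,u}\}\,\de\hM_V(u).\label{eq:G}
\end{align}
Here $\hm_{u,u}$ is free of $\psi$. The estimator $\hp_b$ is a minimizer of $|P_nG_b(\psi)|$ over $\Psi$.

We measure the errors of the working models with the mean square norms
\[
\|f\|^2=E\int_0^{\tau_1}Yf^2\,\de t,\qquad
\|f\|_+^2=\|f\|^2+\sup_{0<h\leq r_0}\frac1hE\Big\{N_V(\tau)\int_V^{V+h}Yf^2\,\de t\Big\}.
\]
The second also controls the error just after discontinuation. Both are at most $(1+\tau_1)^{1/2}\sup|f|$. With $e_b(t)=b^{-1}\int_0^b|\hq_t(r)-q_t(r)|\,\de r$, let
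\[
\delta_V=\|Y_V(\hl_V-\lambda_V)\|,\quad\delta_C=\|\hl_C-\lambda_C\|_+,\quad\delta_T=\sup_{0<b\leq r_0}\|e_b\|_+,\quad\gamma=\delta_C\delta_T+\eta.
\]
These quantities are bounded however poor the working models are. All proofs are in the supplementary material.

\begin{theorem}[Bias]\label{t:bias}
Under Model (\ref{eq:model}) and Assumptions \ref{a:nuc}--\ref{a:reg}, for $0<b\leq r_0/\kappa^2$,
\[
|E\{G_b(\psi^*)\}|\lesssim\beta(b),\qquad\text{where }\ \beta(b)=\delta_V\|e_b\|+b\gamma\leq\delta_V\delta_T+b\gamma.
\]
\end{theorem}

If $\eta=0$, then $G_b$ is exactly unbiased when the failure time model is correct, and also when the treatment and censoring models are both correct. That much is the familiar effect of augmentation. The additional feature is the factor $b$ on every term that involves censoring. The next theorem transfers it to the estimator, without requiring a consistent starting value.

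\begin{theorem}[Error bound]\label{t:main}
Under Model (\ref{eq:model}) and Assumptions \ref{a:nuc}--\ref{a:reg}, there are constants $b_0,c_1>0$ such that, for all $n$, $0<b\leq b_0$ and $0<x\leq(nb)^{1/2}$,
\[
P\big\{|\hp_b-\psi^*|>x(nb)^{-1/2}+c_1\beta(b)\big\}\leq c_1\exp(-x^2/c_1).
\]
Moreover, $E|\hp_b-\psi^*|\lesssim(nb)^{-1/2}+\beta(b)$. For $b=b_0\min\{1,(n\gamma^2)^{-1/3}\}$,
\begin{equation}
E|\hp_b-\psi^*|\lesssim n^{-1/2}+\delta_V\delta_T+\{(\delta_C\delta_T+\eta)/n\}^{1/3}.\label{eq:rate}
\end{equation}
\end{theorem}

For consistency, it is enough to model the failure hazard in place of the density $q_t$.

\begin{corollary}[Double robustness without a censoring model]\label{c:dr}
Fix a distribution satisfying the conditions of Theorem \ref{t:main}. Take $\hq_t(r)=\widehat\alpha_t$, let $\hl_C$ be arbitrary, and let $b\to0$ and $nb\to\infty$. Then $\hp_b\to\psi^*$ in probability if either $\delta_V\to0$, or $\alpha_t$ exists and $\|\widehat\alpha-\alpha\|\to0$.
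\end{corollary}

Theorems 2 and 3 of Yang et al.\ (2020) give double robustness under a correct censoring model, ignorability and positivity. Corollary \ref{c:dr} replaces these by Assumption \ref{a:cens}. Because $\lambda_V$ is determined by the law of the observed data, the corollary also shows that $\psi^*$ is identified under non-ignorable censoring.

\begin{remark}
With $\hl_C=\hq=0$, the estimating function reduces to
\[
G_b(\psi)=\Delta\int_0^\tau Z_uk_b\{B_{u,X}(\psi)\}\,\de\hM_V(u),
\]
which involves only the treatment model. If $\delta_V=O(n^{-1/3})$ and $b=b_0n^{-1/3}$, the error of the estimator is of order at most $n^{-1/3}$.
\end{remark}

\section{Censoring}

\subsection{The cost of an unknown censoring mechanism}

We next ask whether any procedure can make better use of the same working models. In this subsection, $\delta_V,\delta_C,\eta\in[0,1]$ and $\delta_T\in[n^{-1/2},1]$ are prescribed upper bounds on the quantities defined above. Let $\mathcal P$ be the set of distributions that satisfy Model (\ref{eq:model}), Assumptions \ref{a:nuc}--\ref{a:reg} and these bounds. Put
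\[
r_n=n^{-1/2}+\min\Big[\delta_T,\ \delta_V\delta_T+\{(\delta_C\delta_T+\eta)/n\}^{1/3}\Big].
\]
When $\eta=0$, $r_n$ is within a factor of two of (\ref{eq:intro}).

\begin{theorem}[Minimax rate]\label{t:minimax}
(a) For any working models, there is an estimator $\widetilde\psi$ with $\sup_{\mathcal P}E|\widetilde\psi-\psi^*|\lesssim r_n$.

(b) Let $Z_t=1$, $\Psi=[-1,1]$, $\tau=1$, $\tau_1=2$ and $K=10$. Let the only covariate be a baseline variable uniform on $[0,1]$, and take
\begin{equation}
\hl_V(t)=I(t\leq2),\qquad\hl_C(t)=(1+t)^{-3/2},\qquad\hq_t(r)=\frac{3(1+t)^3}{(1+t+r)^4}.\label{eq:center}
\end{equation}
There is an absolute constant $c>0$ such that every estimator $\widetilde\psi$ satisfies
\[
\sup_{P\in\mathcal P}P(|\widetilde\psi-\psi^*|\geq c\,r_n)\geq1/3.
\]
This remains true if $\mathcal P$ is restricted to rank-preserving distributions in which $U$ has finite variance, every subject is followed until failure with conditional probability at least $e^{-4}$, and, when $\eta=0$, censoring is ignorable at all times.
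\end{theorem}

Estimators in (b) may use all follow-up, including that after $\tau_1$. The lower bound therefore applies within the model of Yang et al.\ (2020), and is not caused by our weaker assumptions on censoring. Table \ref{tab} lists the rates when a correct model has error $n^{-1/2}$ and any other has error one.

\begin{table}[h]
\centering
\caption{Minimax rates for $\psi^*$. A rate of $1$ means that uniform consistency is impossible.}\label{tab}
\medskip
\begin{tabular}{lcc}
Correct working models & Ignorable, $\eta=0$ & Non-ignorable, $\eta=1$\\[3pt]
Failure time, with or without the others & $n^{-1/2}$ & $n^{-1/2}$\\
Treatment and censoring & $n^{-1/2}$ & $n^{-1/3}$\\
Treatment only & $n^{-1/3}$ & $n^{-1/3}$\\
Censoring only, or none & $1$ & $1$
\end{tabular}
\end{table}

\begin{remark}\label{r:triple}
The proof also rules out a triply robust estimating function that identifies $\psi^*$; see Molina et al.\ (2017) for this notion of robustness. Suppose that a function $\Phi(\psi)$ of the observed data has $E\{\Phi(\psi^*)\}=0$ throughout the class in (b) with $\delta_C=\eta=0$ and $\delta_V=\delta_T=1$. Then, under one distribution in that class, $E\{\Phi(\psi)\}=0$ for every $\psi$ in an interval.
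\end{remark}

\subsection{Choice of the window}

The window in (\ref{eq:rate}) depends on the unknown $\gamma$. The following algorithm does not.
\begin{description}
\item[Step 1.] On an auxiliary part of the data, fit $\hl_V$, $\hl_C$ and $\hq$, truncated as Assumption \ref{a:reg} requires. Proportional hazards models can be used with smoothed or piecewise constant baseline hazards.
\item[Step 2.] On the remaining $n$ subjects, compute $\hp_{b_j}$ for $b_j=2^{-j}b_0$, $j=0,\ldots,J$, where $J=\lceil(\log_2n)/3\rceil$.
\item[Step 3.] Put $\zeta_n=\log\log n$ and $\sigma_j=\zeta_n(nb_j)^{-1/2}$. Report $\hp=\hp_{b_j}$ for the smallest $j$ such that $|\hp_{b_j}-\hp_{b_l}|\leq4\sigma_l$ whenever $j<l\leq J$.
\end{description}
Any smaller positive constant may be used in place of $b_0$.

\begin{theorem}[Adaptation]\label{t:adapt}
Under Model (\ref{eq:model}) and Assumptions \ref{a:nuc}--\ref{a:reg}, uniformly over distributions and working models,
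\[
|\hp-\psi^*|=O_P\big\{n^{-1/2}+\delta_V\delta_T+(\zeta_n^2\gamma/n)^{1/3}\big\}.
\]
If $\delta_V\delta_T+\gamma=O(n^{-1/2})$, then $P(\hp=\hp_{b_0})\to1$ and $|\hp-\psi^*|=O_P(n^{-1/2})$.
\end{theorem}

Thus one estimator attains all the rates for ignorable censoring in Table \ref{tab}, apart from a factor $(\log\log n)^{2/3}$ in the entry $n^{-1/3}$, without knowing which models are correct.

\subsection{Asymptotic theory and variance estimation}

Write $\dot G_b=\partial G_b/\partial\psi^{\T}$, and let $\widehat H=P_n\dot G_b(\hp_b)$ and $\widehat\Sigma=P_n\{G_b(\hp_b)G_b(\hp_b)^{\T}\}$.

\begin{theorem}[Asymptotic normality]\label{t:clt}
Suppose that Model (\ref{eq:model}) and Assumptions \ref{a:nuc}--\ref{a:reg} hold, with $\psi^*$ a fixed interior point of $\Psi$. If a deterministic sequence $b\leq b_0$ satisfies $nb\to\infty$ and $(nb)^{1/2}\beta(b)\to0$, then
\[
n^{1/2}\widehat\Sigma^{-1/2}\widehat H(\hp_b-\psi^*)\to N(0,I_p)
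\]
in distribution.
\end{theorem}

For fixed $b$, this gives root-$n$ inference when $\eta=0$ and $(\delta_V+\delta_C)\delta_T=o(n^{-1/2})$. For $b=o(n^{-1/3})$ with $nb\to\infty$, it gives valid confidence regions whenever $\delta_V\delta_T=O(n^{-1/3})$, with no condition on censoring beyond Assumption \ref{a:cens}. In both cases the sandwich variance needs no correction for the fitted working models.

\section{Discussion}

In continuous time, a censoring model affects the rate at which $\psi^*$ can be estimated, but it is not needed for consistency. This relies on treatment decisions and dropout having bounded hazards. Dropout with positive probability at the very moment of discontinuation is excluded. Short windows also depend on the feature of Model (\ref{eq:model}) that the effect of treatment ends when treatment ends, so any carry-over effect would need to be modeled.

The comparison with Yang et al.\ (2020) has two qualifications. First, our failure time model concerns the short-term distribution of the remaining lifetime, whereas theirs concerns its mean. Correctness of one does not imply correctness of the other. Second, the bounds in Assumption \ref{a:reg} are not needed for their unbiasedness result. Our optimality statements concern rates in the worst case over distributions and working models. We have not optimized constants or studied numerical performance, and additional structure, such as smoothness of the hazards, may allow faster rates.

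\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. \emph{Econometrica} 71, 1491--1517.

Andersen, P. K., Borgan, \O., Gill, R. D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bu, Q., Su, W., Zhang, X., Zhao, X. and Liu, Z. (2026). Identification and inference for structural accelerated failure time models via instrument interactions. arXiv:2605.28341.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. \emph{Econometrica} 69, 201--209.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

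Joffe, M. M., Yang, W. P. and Feldman, H. (2012). G-estimation and artificial censoring: problems, challenges, and applications. \emph{Biometrics} 68, 275--286.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 454--466.

Li, Y., Deng, Y. and Zhang, B. (2026). Cause-specific structural nested cumulative survival time models for competing risks, with application to the Antibody Mediated Prevention trials. arXiv:2611.11008.

Lok, J. J. (2008). Statistical modeling of causal effects in continuous time. \emph{Ann. Statist.} 36, 1464--1507.

Lok, J. J. (2017). Mimicking counterfactual outcomes to estimate causal effects. \emph{Ann. Statist.} 45, 461--499.

Mertens, K. and Vansteelandt, S. (2018). Augmented and doubly robust G-estimation of causal effects under a structural nested failure time model. \emph{Biometrics} 74, 472--480.

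Molina, J., Rotnitzky, A., Sued, M. and Robins, J. M. (2017). Multiple robustness in factorized likelihood models. \emph{Biometrika} 104, 561--581.

Robins, J. M. (1992). Estimation of the time-dependent accelerated failure time model in the presence of confounding factors. \emph{Biometrika} 79, 321--334.

Robins, J. M. (1998). Structural nested failure time models. In \emph{Encyclopedia of Biostatistics}. Wiley.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Statist. Med.} 16, 285--319.

Robins, J. M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In \emph{AIDS Epidemiology: Methodological Issues}, 297--331. Birkh\"auser.

Robins, J. M. and Tsiatis, A. A. (1991). Correcting for non-compliance in randomized trials using rank preserving structural failure time models. \emph{Commun. Statist. Theory Methods} 20, 2609--2631.

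Rubin, D. and van der Laan, M. J. (2007). A doubly robust censoring unbiased transformation. \emph{Int. J. Biostatist.} 3, Article 4.

Seaman, S., Dukes, O., Keogh, R. and Vansteelandt, S. (2020). Adjusting for time-varying confounders in survival analysis using structural nested cumulative survival time models. \emph{Biometrics} 76, 472--483.

Wang, G., Liu, S. and Yang, S. (2024). Continuous-time structural failure time model for intermittent treatment. arXiv:2401.15806.

Yang, S. (2018). Structural nested mean models with irregularly spaced longitudinal observations. arXiv:1810.00042.

Yang, S., Pieper, K. and Cools, F. (2020). Semiparametric estimation of structural failure time models in continuous-time processes. \emph{Biometrika} 107, 123--136. Theorem numbers refer to arXiv:1808.06408.

Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.
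\par\endgroup

\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\section*{Supplementary Material}

\section{Two lemmas}

If a counting process $N$ has intensity $\lambda$ and $f$ is bounded and predictable, then $E\int f\,\de N=E\int f\lambda\,\de t$ (Andersen et al., 1993, Chapter II). We call this the compensation formula. It implies that, given $\G$ at a stopping time not exceeding $\tau$, each of $N_V$ and $N_C$ jumps in the next $h\leq r_0$ time units with probability at most $Kh$. The process $R_{t\wedge X}$ is continuous and $\G$-adapted, and hence $\G$-predictable. Throughout, $b\leq r_0/\kappa^2$.

\begin{lemma}\label{l:path}
Let $S_b=N_V(\tau)\Delta Z_VW_{V,X}k_b(X-V)$. Uniformly over sample paths, $b$ and $\psi\in\Psi$, we have $G_b(\psi)=S_b+O(1)$, the first two derivatives of $G_b$ in $\psi$ are $O(1)$, and
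\begin{equation}
\dot G_b(\psi)=\int_0^{\tau\wedge V}\hl_V(u)\Delta W_{u,X}\,|k_b'\{B_{u,X}(\psi)\}|\int_u^VZ_uZ_t^{\T}e^{\psi^{\T}Z_t}\,\de t\,\de u+O(b).\label{eq:deriv}
\end{equation}
\end{lemma}

\begin{proof}
The function $k_b$ is nonincreasing and twice continuously differentiable on $[0,\infty)$. It vanishes beyond $b$, and $|k_b^{(j)}|\leq24b^{-j-1}$ for $j\leq2$. If $s-u>\kappa b$, then $B_{u,s}(\psi)>b$. If $s-u\leq\kappa b$, then $1\leq W_{u,s}\lesssim1$ and the first two derivatives of $B_{u,s}$ are $O(b)$. Hence $k_b\{B_{u,s}(\psi)+r\}$ and its first two derivatives in $\psi$ are $O(b^{-1})I(s-u\leq\kappa b)$. Integration over $r\in[0,b]$ shows that $\hm_{u,s}$ and its first two derivatives are $O(1)I(s-u\leq\kappa b)$.

The two terms of (\ref{eq:Q}), and their first two derivatives, are therefore bounded by constant multiples of
\[
b^{-1}I(X-u\leq\kappa b)\qquad\text{and}\qquad I(X-u\leq\kappa b)+b,
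\]
respectively. The integrals of these bounds over $u\in[0,\tau\wedge V]$ are $O(1)$ and $O(b)$. The part of (\ref{eq:G}) that comes from $\de N_V$ equals $S_b+O(1)$. It is free of $\psi$, because $B_{V,s}(\psi)=s-V$ after discontinuation. This proves the first two claims. For (\ref{eq:deriv}), differentiate the first term of (\ref{eq:Q}), using $\partial B_{u,X}/\partial\psi=\int_u^VZ_te^{\psi^{\T}Z_t}\de t$ and $k_b'\leq0$.
\end{proof}

\begin{lemma}\label{l:mom}
There are constants $b_0\in(0,1]$ and $c_0>0$ such that, for $b\leq b_0$, $\psi\in\Psi$ and unit vectors $v$,
\[
|G_b(\psi)|\lesssim b^{-1},\quad E|G_b(\psi)|^2\lesssim b^{-1},\quad\var\{v^{\T}G_b(\psi)\}\gtrsim b^{-1},\quad v^{\T}E\{\dot G_b(\psi)\}v\geq c_0.
\]
\end{lemma}

\begin{proof}
Take $b\leq1/(4K)$. We have $|S_b|\lesssim b^{-1}\int_0^\tau I(R_u\leq b)\,\de N_V(u)$. The integral is zero or one, and its mean is $O(b)$ by the compensation formula and Assumption \ref{a:reg}(ii). With Lemma \ref{l:path}, this proves the first two bounds and shows that $E|G_b|\lesssim1$.

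Suppose that $N_V(\tau)=1$, $R_V\leq b/2$, and $N_C$ does not jump in $(V,V+b]$. Then $\Delta=1$ and $X-V=R_V$, so $k_b(X-V)\geq1/(2b)$. Conditioning on $\G_V$ and using the compensation formula,
\[
E(v^{\T}S_b)^2\geq\frac{1-Kb}{4b^2}E\int_0^\tau(v^{\T}Z_u)^2I(R_u\leq b/2)Y_V(u)\lambda_V(u)\,\de u\gtrsim b^{-1},
\]
by Assumption \ref{a:reg}(ii) and (iii). Since $G_b-S_b$ and $E(G_b)$ are bounded, the variance bound follows for small $b$.

For the last claim, replace $Z_t^{\T}$ by $Z_u^{\T}$ in (\ref{eq:deriv}), leaving the exponential unchanged. Where the integrand is nonzero, $\Delta=1$ and $X-u\leq\kappa b$, so $R_t\leq\kappa^2b$. The expected size of the change is thus at most a constant times
\[
b^{-2}\int_0^\tau\int_u^{u+\kappa b}E\{|Z_t-Z_u|I(V>t)I(R_t\leq\kappa^2b)\}\,\de t\,\de u\lesssim\omega(\kappa b),
\]
by conditioning on $\F_t$ and Assumption \ref{a:reg}(ii) and (iv). After the replacement the integrand is positive semidefinite. Let $\mathcal E_u$ be the event that $V>u$, that $b/(4\kappa^2)\leq R_u\leq b/(2\kappa^2)$, and that neither $N_V$ nor $N_C$ jumps in $(u,u+b]$. Conditioning first on $\G_u$ gives
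\[
P(\mathcal E_u\mid\F_u)\geq I(V>u)(1-2Kb)\,b/(4K\kappa^2).
\]
On $\mathcal E_u$, (\ref{eq:clock}) gives $X-u\leq b/(2\kappa)$. Hence $\Delta=1$, $V=X$, $V-u\geq b/(4\kappa^3)$ and $B_{u,X}(\psi)\leq b/2$. The last inequality gives $|k_b'\{B_{u,X}(\psi)\}|\geq3b^{-2}$. On $\mathcal E_u$, the quadratic form of the integrand at $u$ is therefore $\gtrsim b^{-1}\hl_V(u)(v^{\T}Z_u)^2$. By Assumption \ref{a:reg}(iii), $v^{\T}E(\dot G_b)v$ is at least a positive constant minus $O\{b+\omega(\kappa b)\}$. It remains to choose $b_0$ small.
\end{proof}

\section{Proof of Theorem \ref{t:bias}}\label{s:bias}

Evaluate all quantities at $\psi^*$. Put $h_u=k_b(R_u)$, and define $m_{u,s}$ as $\hm_{u,s}$ with $q$ in place of $\hq$. Since $R_u=B_{u,s}+R_s$, on $\{X>s\}$ we have
\begin{equation}
E(h_u\mid\F_s)=m_{u,s}\leq K,\qquad|\hm_{u,s}-m_{u,s}|\leq4e_b(s)\qquad(u\leq s).\label{eq:cond}
\end{equation}
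This also holds for an $\F_s$-measurable time $u\leq s$, because $B_{u,s}$ is then $\F_s$-measurable.

For $u<X$, direct integration gives $\int_{(u,X]}W_{u,s}\,\de\hM_C(s)=1-\Delta W_{u,X}$. Also $\Delta k_b(B_{u,X})=\Delta h_u$. Hence
\[
Q_u=h_u+\int_{(u,X]}W_{u,s}(\hm_{u,s}-h_u)\,\de\hM_C(s).
\]
The integrand vanishes for $u+\kappa b<s\leq X$, since then $R_u\geq B_{u,s}>b$. By Fubini's theorem on each path,
\[
G_b(\psi^*)=\int_0^\tau Z_u(h_u-\hm_{u,u})\,\de\hM_V(u)+\int_0^{\tau_1}\Xi_s\,\de\hM_C(s),
\]
where
\[
\Xi_s=Y(s)\int_{[s-\kappa b,s)\cap[0,\tau]}Z_uW_{u,s}(\hm_{u,s}-h_u)\,\de\hM_V(u).
\]
Both integrands are bounded and $\G$-predictable. The compensation formula gives $E\{G_b(\psi^*)\}=I_1+I_2+I_3$, with
\begin{gather*}
I_1=E\int_0^\tau Z_u(h_u-\hm_{u,u})Y_V(\lambda_V-\hl_V)\,\de u,\\
I_2=E\int_0^{\tau_1}\Xi_s(\lambda_C-\hl_C)\,\de s,\qquad I_3=E\int_0^{\tau_1}\Xi_s(\lambda_C^U-\lambda_C)\,\de s.
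\end{gather*}

By Assumption \ref{a:nuc}, every factor in $I_1$ other than $h_u$ is $\F_u$-measurable. Thus (\ref{eq:cond}) and the Cauchy--Schwarz inequality give $|I_1|\lesssim\delta_V\|e_b\|$.

In $I_2$, the factor $\lambda_C-\hl_C$ is $\F_s$-measurable. By (\ref{eq:cond}), on $\{X>s\}$,
\[
|E(\Xi_s\mid\F_s)|\lesssim e_b(s)\{b+N_V(\tau)I(V<s\leq V+\kappa b)\}.
\]
Applying the Cauchy--Schwarz inequality to each of the two terms gives $|I_2|\lesssim b\|e_b\|_+\delta_C\leq b\delta_T\delta_C$.

For $I_3$, integrate over $s$ first and then use the compensation formula:
\[
|I_3|\lesssim\eta b\,E\int_0^\tau(1+h_u)(\de N_V+Y_V\hl_V\de u)=\eta b\,E\int_0^\tau(1+m_{u,u})Y_V(\lambda_V+\hl_V)\,\de u\lesssim\eta b.
\]
Adding the three bounds proves the theorem. \qed

\section{Proofs of Theorem \ref{t:main} and Corollary \ref{c:dr}}

By Lemma \ref{l:path}, $\dot G_b(\psi)$ is bounded and Lipschitz in $\psi$, with constants free of $b$. Apply Hoeffding's inequality to its entries on a sufficiently fine net of $\Psi$, whose size is a constant. With Lemma \ref{l:mom}, this shows that
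\begin{equation}
v^{\T}P_n\dot G_b(\psi)v\geq c_0/2\qquad\text{for all }\psi\in\Psi\text{ and }|v|=1,\label{eq:mono}
\end{equation}
except with probability $O(e^{-c_2n})$, for a constant $c_2>0$. On this event, integration along the segment from $\psi^*$ to $\hp_b$ and the definition of $\hp_b$ give
\begin{equation}
(c_0/2)|\hp_b-\psi^*|\leq|P_nG_b(\hp_b)-P_nG_b(\psi^*)|\leq2|P_nG_b(\psi^*)|.\label{eq:basic}
\end{equation}

Each coordinate of $G_b(\psi^*)$ has range and variance $O(b^{-1})$. For $x\leq(nb)^{1/2}$, Bernstein's inequality therefore gives
\[
P\big\{|(P_n-E)G_b(\psi^*)|>(c_0/4)\,x(nb)^{-1/2}\big\}\leq2p\,e^{-c_3x^2}
\]
for a constant $c_3>0$. Since $x^2\leq n$, the tail bound follows from (\ref{eq:basic}) and Theorem \ref{t:bias}. To bound the mean, integrate the tail over $0<x\leq(nb)^{1/2}$. Because $\Psi$ is bounded, the rest of the tail contributes $O(e^{-nb/c_1})\lesssim(nb)^{-1/2}$.

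If $n\gamma^2\leq1$, the stated window is $b_0$ and $b_0\gamma\leq n^{-1/2}$. Otherwise $(nb)^{-1/2}$ and $b\gamma$ are both constant multiples of $(\gamma/n)^{1/3}$. This proves (\ref{eq:rate}).

For the corollary it suffices that $\beta(b)\to0$. This is immediate if $\delta_V\to0$. In the other case, bounded convergence gives $\|e_b\|\leq\|\widehat\alpha-\alpha\|+o(1)\to0$. \qed

\section{Proof of Theorem \ref{t:minimax}}

\subsection{The upper bound}

Theorem \ref{t:main}, with $b$ computed from the prescribed bounds, gives the second entry of the minimum in $r_n$. For the first entry, let $G_b^0$ be (\ref{eq:G}) with $\de\hM_V$ replaced by $-Y_V\hl_V\de u$. By the proof of Lemma \ref{l:path}, $G_b^0$ is bounded by a constant and has the same derivative as $G_b$. The argument of \S\ref{s:bias}, with the terms from $\de N_V$ deleted, gives $|E\{G_b^0(\psi^*)\}|\lesssim\delta_T+b$. Take $b=b_0n^{-1/2}$. By (\ref{eq:mono}) and (\ref{eq:basic}), a minimizer of $|P_nG_b^0|$ has mean error $\lesssim n^{-1/2}+\delta_T$. This proves (a).

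\subsection{A reduction for the lower bound}

In each construction below we specify $\psi^*$, the law of $(D,U)$ and the censoring hazard, and define $T$ by $U=B_{0,T}(\psi^*)$. The models are thus rank preserving. Call a covariate-free distribution \emph{admissible} if it satisfies Assumption \ref{a:nuc}, has $|\psi^*|\leq1/100$, and satisfies
\[
|\lambda_V-\hl_V|\leq\frac{\delta_V}{100},\quad|\lambda_C-\hl_C|\leq\frac{\delta_C}{100},\quad|q-\hq|\leq\frac{\delta_T}{100},\quad|\lambda_C^U-\lambda_C|\leq\frac{\eta}{100}
\]
on the respective risk sets for $t\leq2$ and $r\leq1$. Let $\KL$ denote Kullback--Leibler divergence between observed-data laws.

\begin{lemma}\label{l:mix}
For $i=0,1$, let $\overline P_i$ be a countable mixture of admissible distributions that all have parameter $\psi_i$. If $n\KL(\overline P_0,\overline P_1)\leq1/8$, then every estimator satisfies
\[
\sup_{P\in\mathcal P}P(|\widetilde\psi-\psi^*|\geq|\psi_1-\psi_0|/2)\geq1/3.
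\]
\end{lemma}

\begin{proof}
Divide $[0,1]$ into $N$ equal cells. Assign to each cell, independently and with the mixture weights, a component of $\overline P_i$. Let a subject whose covariate lies in that cell follow that component. Every assignment gives a member of $\mathcal P$ with parameter $\psi_i$. Indeed, the error bounds hold because $\|f\|_+\leq3^{1/2}\sup|f|$, and Assumption \ref{a:reg}(ii) holds because $3/16\leq\hq\leq3$. Assumption \ref{a:reg}(iii) holds because the total hazard of $V$ is at most $6$ and $0.99\int_0^1e^{-6u}\de u>1/10$. The other conditions are immediate.

Let $\Pi_i$ be the law of the sample averaged over assignments. Given that the $n$ covariates fall in distinct cells, the remaining data are independent draws from $\overline P_i$. The cells are distinct with probability at least $1-n^2/N$. By Pinsker's inequality, the total variation distance between $\Pi_0$ and $\Pi_1$ is at most $1/4+2n^2/N$, which is below $1/3$ for large $N$. The two error probabilities of the test that selects the $\psi_i$ nearer to $\widetilde\psi$ therefore sum to at least $2/3$.
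\end{proof}

Suppose that two observed-data laws have the same discontinuation and censoring hazards, and failure hazards $\mu_0$ and $\mu_1$. Their likelihoods give
\begin{equation}
\KL=E_0\int_0^\infty Y\{\mu_0\log(\mu_0/\mu_1)-\mu_0+\mu_1\}\,\de t\leq E_0\int_0^\infty Y\frac{(\mu_1-\mu_0)^2}{\mu_1}\,\de t.\label{eq:kl}
\end{equation}

Let $P_0$ be the distribution with $\psi^*=0$ under which $U$, $D$ and $C$ are independent, $U$ has density $f(x)=3(1+x)^{-4}$, and $D$ and $C$ have the hazards in (\ref{eq:center}). The law $\nu$ of $D$ has density $e^{-v}$ on $[0,2]$ and mass $e^{-2}$ at infinity. All three working models are exact under $P_0$.

Define $\ell(x)=\min\{1,(nx^2)^{-1/3}\}$, with $\ell(0)=1$. Then
\begin{equation}
nx^2\ell(x)^3\leq1,\qquad(x/n)^{1/3}\leq x\ell(x)+n^{-1/2}.\label{eq:ell}
\end{equation}
We apply Lemma \ref{l:mix} four times, with separations that are constant multiples of
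\[
\delta_V\delta_T,\qquad n^{-1/2},\qquad\delta_C\delta_T\,\ell(\delta_C\delta_T),\qquad\min\{\delta_T,\eta\ell(\eta)\}.
\]
By (\ref{eq:ell}), the largest of these is $\gtrsim r_n$, which proves (b). A separation equal to zero needs no argument. Below, $c$ is a sufficiently small absolute constant and all implied constants are absolute. In every construction $U$ has finite variance, and the censoring hazard lies between $0$ and $2\hl_C$, so its integral is at most $4$. Censoring is ignorable except in the last construction, which is used only if $\eta>0$.

\subsection{The term $\delta_V\delta_T$}

Let $\epsilon=c\delta_V\delta_T$, $\rho=1-\epsilon$ and $\psi_1=\log\rho$. We represent the observed-data law of $P_0$ exactly as a mixture of admissible distributions with parameter $\psi_1$. Censoring remains independent with hazard $\hl_C$.

With this parameter, $T=U/\rho$ if $U\leq\rho D$, and $T=U+\epsilon D$ otherwise. Give $(D,U)$ the following density with respect to $\nu(\de v)\,\de x$:
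\begin{align*}
f_\epsilon(v,x)&=f(x+\epsilon v)\qquad(v\leq2),\\
f_\epsilon(\infty,x)&=e^2\Big[\rho^{-1}f(x/\rho)\,\nu\{(x/\rho,\infty]\}-\int_{x/\rho<v\leq2}f(x+\epsilon v)\,\nu(\de v)\Big].
\end{align*}
The ratios $f(x/\rho)/f(x)$ and $f(x+\epsilon v)/f(x)$ are $1+O(\epsilon)$, uniformly in $x\geq0$ and $v\leq2$. So $f_\epsilon(\infty,x)/f(x)=1+O(\epsilon)$, and $f_\epsilon>0$. On $\{D<T\}$, the pair $(D,T)$ has density $f(t)$ with respect to $\nu(\de v)\,\de t$. On $\{T\leq D\}$, the definition of $f_\epsilon(\infty,x)$ gives $T$ the subdensity $f(t)\nu\{(t,\infty]\}$. Both agree with $P_0$. Thus $f_\epsilon$ integrates to one and produces the same observed-data law as $P_0$.

For $v\leq2$, the binomial series gives
\[
\frac{f_\epsilon(v,x)}{f(x)}=\Big(1+\frac{\epsilon v}{1+x}\Big)^{-4}=1+\sum_{j\geq1}\binom{-4}{j}(2\epsilon)^j(v/2)^j(1+x)^{-j}.
\]
Adding one term supported on $v=\infty$, we can write, for all $(v,x)$,
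\[
f_\epsilon(v,x)/f(x)=1+\sum_{j\geq0}w_js_j(v)\widetilde s_j(x),
\]
where $|s_j|,|\widetilde s_j|\leq1$, $w_j\geq0$ and $0<S=\sum_jw_j\lesssim\epsilon$. Put $a_V=\delta_V/400$ and $a_T=S/a_V\lesssim c\delta_T$. Averaging over a sign $\xi$,
\[
f_\epsilon(v,x)=\sum_{j\geq0}\sum_{\xi=\pm1}\frac{w_j}{2S}\{1+\xi a_Vs_j(v)\}\{1+\xi a_T\widetilde s_j(x)\}f(x).
\]
After each summand is normalized, this is a mixture of distributions under which $D$ and $U$ are independent. Each therefore satisfies Assumption \ref{a:nuc}. Its discontinuation hazard on $[0,2]$ lies between $(1-a_V)/(1+a_V)$ and the reciprocal of that number. Its density $q_t$ is that of $U-B_{0,t}$ given $U>B_{0,t}$, where $B_{0,t}=t+O(\epsilon)$ for $t\leq2$. Hence $|q-\hq|\lesssim a_T+\epsilon\lesssim c\delta_T$. The components are admissible, and Lemma \ref{l:mix} applies with $\KL=0$.

This also proves Remark \ref{r:triple}. Take $\delta_V=\delta_T=1$ and let the covariate be independent of the other variables. The densities of the components are uniformly comparable with $f_\epsilon$, so $\Phi(\psi_1)$ is integrable under the mixture and has mean zero there. Thus $E\{\Phi(\psi_1)\}=0$ under $P_0$ for all sufficiently small $\epsilon>0$.

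\subsection{The term $n^{-1/2}$}\label{s:par}

In the remaining constructions, $\theta=1+\epsilon$ and $\psi_1=-\log\theta$. Let $P_1$ differ from $P_0$ only in having parameter $\psi_1$ and $P(U>x)=(1+\theta x)^{-3}$. For a subject with $D=v\leq2$, write
\[
y_0(t)=\log(1+t),\qquad y_1(t)=\log\{1+v+\theta(t-v)\}\quad(t\geq v).
\]
The failure hazard is $3y_0'$ at all times under $P_0$. Under $P_1$ it is $3y_0'$ on treatment and $3y_1'$ afterwards. Direct calculation gives
\begin{equation}
y_0'=(1-z)\,y_1',\qquad z(t)=\frac{\epsilon(1+v)}{\theta(1+t)},\qquad0\leq y_1'-y_0'\lesssim\epsilon(1+t)^{-2}.\label{eq:y}
\end{equation}
Thus $\KL(P_0,P_1)\lesssim\epsilon^2$ by (\ref{eq:kl}). Also $|q-\hq|\lesssim\epsilon$ under $P_1$. Since $\delta_T\geq n^{-1/2}$, Lemma \ref{l:mix} applies with $\epsilon=cn^{-1/2}$.

\subsection{The term from an inaccurate censoring model}

We now let selective but ignorable dropout hide the change in hazard, except for a short time after discontinuation. Put
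\[
\ell=\ell(\delta_C\delta_T),\qquad a=c\delta_T,\qquad\epsilon=c\,\delta_Ca\ell,\qquad\phi(t)=\min\{1,(t-v)/\ell\}.
\]
Each hypothesis is an equal mixture of two components, indexed by $\xi=\pm1$. In each component, $D$ has law $\nu$ and is independent of $U$.

Under $\overline P_0$, take $\psi^*=0$, $P(U>x\mid\xi)=(1+x)^{-3-a\xi}$ and censoring hazard $\hl_C$. By Bayes' rule, the mean of $\xi$ among subjects at risk at $t$, given their observed history, is $\pi_0(t)=-\tanh\{ay_0(t)\}$. The failure hazard of the mixture is $\mu_0=(3+a\pi_0)y_0'$.

Under $\overline P_1$, take parameter $\psi_1$ and $P(U>x\mid\xi)=(1+\theta x)^{-3-a\xi}$. On treatment, let the censoring hazard be $\hl_C$. The two mixtures then agree until discontinuation. After discontinuation at $v$, let the censoring hazard be $\hl_C+(\xi-\pi_1)w$, where
\[
\pi_1=\pi_0-a^{-1}(3+a\pi_0)z\phi,\qquad w=-\frac{\pi_1'}{1-\pi_1^2}-ay_1'.
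\]
These are deterministic functions of $(t,v)$, so censoring is ignorable in each component.

We first check that this hazard is well defined and close to $\hl_C$. We have $|\pi_0'|\leq a/(1+t)$, and $\phi'$ is at most $1/\ell$ and vanishes for $t>3$. Therefore
\[
|\pi_1-\pi_0|\lesssim\frac{\epsilon}{a(1+t)},\qquad|\pi_1'-\pi_0'|\lesssim\frac{\epsilon}{a\ell(1+t)^2}.
\]
For $a\leq1/4$, $1-|\pi_0|=2/\{1+(1+t)^{2a}\}\geq(1+t)^{-1/2}$. Since $\epsilon/a\leq c$, it follows that $1-\pi_1^2\geq(1+t)^{-1/2}/2$. Using $\pi_0'=-ay_0'(1-\pi_0^2)$,
\[
w=-\frac{\pi_1'-\pi_0'}{1-\pi_1^2}+ay_0'\,\frac{\pi_1^2-\pi_0^2}{1-\pi_1^2}+a(y_0'-y_1').
\]
Together with (\ref{eq:y}), these bounds give $|w|\lesssim\epsilon(a\ell)^{-1}(1+t)^{-3/2}=c\,\delta_C\hl_C(t)$. In a component of $\overline P_1$,
\[
q_t(r)=\frac{(3+a\xi)\,\theta\,x_t^{3+a\xi}}{(x_t+\theta r)^{4+a\xi}},\qquad x_t=1+t+\epsilon(t-D)_+,
\]
and the same formula with $\epsilon=0$ holds for $\overline P_0$. Hence $|q-\hq|\lesssim a+\epsilon\lesssim c\delta_T$ for $t\leq2$ and $r\leq1$. All four components are admissible.

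Next we compute the observed hazards under $\overline P_1$ after $v$. The total hazard in component $\xi$ is $(ay_1'+w)\xi$ plus a term free of $\xi$. Half the log odds of $\xi=1$ in the risk set therefore has derivative
\[
-(ay_1'+w)=(\operatorname{artanh}\pi_1)'.
\]
At $t=v$ it equals $\operatorname{artanh}\pi_0(v)=\operatorname{artanh}\pi_1(v)$. So the mean of $\xi$ in the risk set is exactly $\pi_1$. The censoring hazard of the mixture is then $\hl_C$, and its failure hazard is $\mu_1=(3+a\pi_1)y_1'$. By (\ref{eq:y}),
\[
\mu_1-\mu_0=(3+a\pi_0)\,y_1'\,z\,(1-\phi).
\]
This vanishes for $t\geq v+\ell$. On $(v,v+\ell)$ it is $O(\epsilon)$, and $\mu_1$ is bounded away from zero there. By (\ref{eq:kl}) and (\ref{eq:ell}), $n\KL(\overline P_0,\overline P_1)\lesssim n\epsilon^2\ell\leq c^4$, so Lemma \ref{l:mix} applies.

\subsection{The term from non-ignorable censoring}

Put $\ell=\ell(\eta)$ and $\epsilon=c\min(\delta_T,\eta\ell)$, and define $\phi$ as above. Take $P_0$ and $P_1$ from \S\ref{s:par}. Given $D=v<T$, their densities of $T$ at $s>v$ are
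\[
f_0(s)=\frac{3(1+v)^3}{(1+s)^4},\qquad f_1(s)=\frac{3\theta(1+v)^3}{\{1+s+\epsilon(s-v)\}^4}.
\]
Thus $\chi=\log(f_0/f_1)$ is $O(\epsilon)$, uniformly in $s$ and $v$. Modify $P_1$ by giving censoring the hazard
\[
\lambda_C^U(t)=\hl_C(t)-\ell^{-1}\{\chi(T)-\overline\chi(t)\}I(v<t\leq v+\ell),
\]
where $\overline\chi(t)$ is the mean of $\chi$ under the density on $(t,\infty)$ proportional to $f_1e^{\phi(t)\chi}$. After $v$, $T$ is a function of $(U,v)$, so this hazard is $\G$-predictable. The modification is $O(\epsilon/\ell)=O(c\eta)$ and is confined to $t\leq3$.

The probability of remaining uncensored at $t>v$, given $T=s>t$, is $e^{\phi(t)\chi(s)}$ times a factor free of $s$. The density of $T$ in the risk set is therefore proportional to $f_1e^{\phi(t)\chi}$ on $(t,\infty)$. It follows that $\lambda_C=\hl_C$. It also follows that this density equals the one under $P_0$ for $t\geq v+\ell$, and is within a factor $1+O(\epsilon)$ of it for $v<t<v+\ell$. Before discontinuation nothing has been changed from $P_1$. The modified distribution is thus admissible, and (\ref{eq:kl}) and (\ref{eq:ell}) give $n\KL\lesssim n\epsilon^2\ell\leq c^2$. Lemma \ref{l:mix} applies, which completes the proof. \qed

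\section{Proof of Theorem \ref{t:adapt}}

Put $\beta_j=c_1(\delta_V\delta_T+b_j\gamma)$. For large $n$, $\zeta_n\leq(nb_J)^{1/2}$. By Theorem \ref{t:main}, the inequalities
\[
|\hp_{b_j}-\psi^*|\leq\sigma_j+\beta_j\qquad(j=0,\ldots,J)
\]
hold together with probability at least $1-c_1(J+1)\exp(-\zeta_n^2/c_1)\to1$. We work on this event.

Let $j^*$ be the smallest $j$ with $\beta_j\leq\sigma_j$, or $J$ if there is none. For $l>j^*$, monotonicity of $\beta_j$ and $\sigma_j$ gives $|\hp_{b_{j^*}}-\hp_{b_l}|\leq2\sigma_{j^*}+2\sigma_l\leq4\sigma_l$. The selected index is therefore at most $j^*$, and
\[
|\hp-\psi^*|\leq5\sigma_{j^*}+\beta_{j^*}.
\]

Suppose that $j^*\geq1$. Then $\sigma_{j^*-1}<\beta_{j^*-1}$. Since $b_j=\zeta_n^2/(n\sigma_j^2)$,
\[
\sigma_{j^*}\lesssim\beta_{j^*}\lesssim\delta_V\delta_T+\gamma\zeta_n^2/(n\sigma_{j^*}^2),
\]
and hence $\sigma_{j^*}\lesssim\delta_V\delta_T+(\zeta_n^2\gamma/n)^{1/3}$. Either $\beta_{j^*}\leq\sigma_{j^*}$ or $j^*=J$. In the latter case $b_J\gamma\leq n^{-1/3}\gamma\lesssim(\gamma/n)^{1/3}$, because $\gamma$ is bounded. In both cases the stated bound follows.

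If $j^*=0$, then $\hp=\hp_{b_0}$, whose error is $O_P(n^{-1/2}+\delta_V\delta_T+\gamma)$ by Theorem \ref{t:main}. Here $\gamma\lesssim\zeta_nn^{-1/2}$, so $\gamma\lesssim(\zeta_n^2\gamma/n)^{1/3}$, and the bound follows again. Finally, $\delta_V\delta_T+\gamma=O(n^{-1/2})$ implies $j^*=0$ for large $n$, which proves the last assertion. \qed

\section{Proof of Theorem \ref{t:clt}}

By Theorem \ref{t:main}, $|\hp_b-\psi^*|=O_P\{(nb)^{-1/2}\}$. With probability tending to one, $\hp_b$ is therefore an interior minimizer of $|P_nG_b|^2$, so that $\widehat H^{\T}P_nG_b(\hp_b)=0$. By (\ref{eq:mono}), $\widehat H$ is nonsingular, and hence $P_nG_b(\hp_b)=0$. Expand about $\hp_b$, using the bounded second derivatives in Lemma \ref{l:path}. With Theorem \ref{t:bias}, this gives
\[
(nb)^{1/2}\widehat H(\hp_b-\psi^*)=-(nb)^{1/2}(P_n-E)G_b(\psi^*)+o_P(1).
\]
By Lemma \ref{l:mom}, the eigenvalues of $\Sigma_n=b\,\var\{G_b(\psi^*)\}$ are bounded away from zero and infinity. The $n$ summands on the right are uniformly $O\{(nb)^{-1/2}\}$. By the Lindeberg--Feller theorem, $\Sigma_n^{-1/2}$ times the right side converges in distribution to $N(0,I_p)$.

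It remains to show that $b\widehat\Sigma-\Sigma_n=o_P(1)$. By Lemma \ref{l:mom}, the entries of $bP_n\{G_b(\psi^*)G_b(\psi^*)^{\T}\}$ have variance at most $n^{-1}b^2E|G_b(\psi^*)|^4\lesssim(nb)^{-1}$. The mean of this matrix is $\Sigma_n+o(1)$, by Theorem \ref{t:bias}. Lemma \ref{l:path} gives $|G_b(\hp_b)-G_b(\psi^*)|\lesssim|\hp_b-\psi^*|$ on every path, so replacing $\psi^*$ by $\hp_b$ changes the matrix by $o_P(1)$. Slutsky's lemma completes the proof. \qed

\end{document}
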